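# Unwrapping Day Shift Differences up to Twice the Diameter Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— Aligning the daily runs of a periodic traffic light plan requires unwrapping shift differences that are measured modulo the cycle time C, with errors of at most M, on a graph of m days. Rottenstreich et al. do so when the graph diameter d is at most C/(4M) − 1/2. We determine how far this bound can be raised if the algorithm may return all unwrappings that fit the measurements. For every fixed γ > 0, if d ≤ (1−γ)C/(2M) − 1, there are at most m^{O(log m)} such unwrappings and they can be listed in quasi-polynomial time. This holds for every graph and arbitrary measurements. The limit C/(2M) − 1, twice the original bound, is exact for every even d. At the limit there can be exponentially many unwrappings, and for slightly larger M it is NP-hard to find one. We also show that at most two unwrappings exist when d < C/(3M) − 1, and that their number is unbounded for even d = C/(3M).**

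## I. Introduction

A traffic light repeats its plan every $C$ seconds, but the plan may start at a different time each day. Rottenstreich et al. [1] estimate these day shifts from vehicle trajectories in three steps. Step I measures differences of shifts modulo $C$. Step II recovers the missing multiples of $C$. Step III solves a least-squares problem.

Step II limits the noise that the method can tolerate. It requires the graph of measured pairs to have diameter at most $\frac{C}{4M}-\frac12$, where $M$ bounds the errors [1, Assumption 1]. Beyond that bound a single cycle can have two valid unwrappings, so the most one can ask for is a list. There may be order $m^2$ independent cycles, each with two options, which suggests that the list immediately becomes exponentially long. We show that this does not happen until the diameter has doubled.

**Contributions.** Our main result (Theorem 1) bounds the list, and computes it, in the whole range below $\frac{C}{2M}-1$. The bound is quasi-polynomial for any fixed relative margin. For even diameters, Theorem 2 shows that this range cannot be extended. Theorem 3 locates an intermediate transition near $\frac{C}{3M}$. Theorem 4 shows that on random graphs of constant even diameter, the same limit $\frac{C}{2M}-1$ governs unique unwrapping. Table I summarizes the list sizes.

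TABLE I. NUMBER OF UNWRAPPINGS FOR $m$ DAYS AND DIAMETER AT MOST $d$

| Range | Number of unwrappings | Source |
|---|---|---|
| $d<\frac{C}{4M}-\frac12$ | at most 1 | [1] |
| $d<\frac{C}{3M}-1$ | at most 2 | Theorem 3 |
| $d=\frac{C}{3M}$, $d$ even | can reach $\sqrt{2m/d}$ | Theorem 3 |
| $d\le(1-\gamma)\frac{C}{2M}-1$, $\gamma$ fixed | at most $m^{O(\log m)}$ | Theorem 1 |
| $d\ge\frac{C}{2M}-1$, $d$ even | can reach $2^{(m-1)/d}$ | Theorem 2 |

**Earlier work.** Step II is a bounded-error form of angular synchronization [2]. Its constraints are those of periodic event scheduling [3]. The standard way to generate candidates is to bound the integer on each cycle of a basis separately [4], [5], which can leave exponentially many combinations. Lindner and Reisch [6] consider the diameter as a parameter for periodic scheduling. With unrestricted time windows a small diameter cannot help, since vacuous constraints can be added. Our condition couples the diameter to the window length.

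The closest algorithmic results concern the case where every measurement equals $C/2$. For $M=C/(4r+2)$, feasibility then means that the graph has a homomorphism to the cycle of length $2r+1$. For $r\ge2$, Piecyk [7] gives a polynomial algorithm at diameter $r+1$, a subexponential algorithm at diameter $r+2$, and hardness at diameter $2r+2$. These algorithms reach $\frac{C}{4M}+O(1)$, while the hardness starts at $\frac{C}{2M}+1$. Chaplick [8] recently solved the boundary case $r=1$, $d=2$ in polynomial time. Those works decide feasibility for one special choice of measurements. We allow arbitrary measurements and bound the number of all unwrappings.

**Terminology.** We use the following terms.

*Point* - A vertex of the graph, or a location inside an edge viewed as a unit segment.

*Walk* - A route between two points. It may use parts of edges.

*Increment* - The total change of the shift along a walk, without reduction modulo $C$.

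## II. The List Unwrapping Problem

Let $G=(V,E)$ be a connected simple graph on $m\ge2$ days, with diameter at most $d$. Each edge carries a real measurement $D_{i,j}=-D_{j,i}$. Given $M>0$, a *solution* consists of real shifts $s_i$ and integers $k_{i,j}=-k_{j,i}$ such that

$$|s_i-s_j-k_{i,j}C-D_{i,j}|\le M\qquad\text{for every edge }(i,j).\tag{1}$$

This is Equation (4) of [1], with a non-strict error bound.

Fix a root $o$ and a BFS tree $F$ around it. Adding a common constant to all shifts does not affect (1). Neither does adding multiples of $C$ to individual shifts and adjusting $k$. We therefore require $s_o=0$ and $k=0$ on $F$. Let $E'$ be the set of edges outside $F$, each with a fixed orientation. An *unwrapping* is a vector $(k_e)_{e\in E'}$ that belongs to some solution.

**Problem Statement.** Given $G$, $C$, $M$ and the measurements, list all unwrappings.

For a fixed $k$, (1) is a system of difference constraints, which the Bellman–Ford algorithm solves. The list thus describes the exact set of feasible shifts as a union of polytopes. If the error bound is valid, the true unwrapping is on the list, and Step III of [1] can be run on each entry.

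**Example 1.** *Let $C=90$ and $M=10$ seconds. Five days form a cycle, and each day is measured to start 9 seconds after the previous one. The shifts $(0,0,0,0,0)$ and $(0,18,36,54,72)$ both have errors of 9 seconds. Their increments around the cycle are 0 and 90, so they give different unwrappings. For $d=2$, the method of [1] needs errors below 9 seconds. Theorem 1 applies to every $M<15$.*

## III. The Proposed Listing Approach

### A. Overview of the Approach

**Theorem 1.** *Let $0<\gamma<1$ and suppose that*

$$2M(d+1)\le(1-\gamma)C.\tag{2}$$

*Then the number of unwrappings is at most*

$$(m/\gamma)^{O(\gamma^{-3}\log m)},\tag{3}$$

*with an absolute implied constant. For rational inputs, a deterministic algorithm lists all unwrappings in time (3) multiplied by a polynomial in the input length.*

Under (2), the shifts modulo $C$ at any two points determine the increment along a short walk between them. This relation is nonlinear. However, once we guess the rounded shift at one point $v$, it becomes linear in the indicators of the rounded shift at the other point. A single guess therefore yields many linear equations. The main task is to show that some guess yields many *independent* equations. We find it at the point whose possible shifts leave the smallest maximal gap on the circle.

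The algorithm has three stages.

- **Stage 1** - Round the shifts to $O(1/\gamma)$ labels.
- **Stage 2** - Express labels and guesses as linear equations over $GF(2)$.
- **Stage 3** - Branch on guesses until the dimension of the space of candidate unwrappings has halved, and repeat.

### B. Stage 1 - from shifts to labels

In the rest of this section and in the proofs, we scale time so that $C=1$, and we write $\theta:=2M(d+1)$.

Given a solution, the increment from $j$ to $i$ along an edge is $s_i-s_j-k_{i,j}$. We spread it uniformly over the edge. This extends $s$ to a continuous map from the points of $G$ to $\mathbb R/\mathbb Z$, and defines the increment $\Delta_P$ of every walk $P$. For $e\in E'$, let $\Gamma_e$ be the closed walk that leaves $o$ along $F$, crosses $e$, and returns along $F$. We orient it so that $\Delta_{\Gamma_e}=k_e$.

**Lemma 1.** *The following walks, intervals and coefficients depend only on the input.*

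*(a) Any two points $v,u$ are joined by a walk $P_{vu}$ whose increment, in every solution, lies in a fixed interval of length $\theta$.*

*(b) The increment of a closed walk is a fixed integer combination of the $k_e$.*

*(c) If $\theta<1$, each $k_e$ is confined to two consecutive integers. In particular, $k \bmod 2$ determines $k$.*

Lemmas 1 and 2 are proved in Appendix A. Assume (2) for the rest of this section, so that $\theta\le1-\gamma$.

Subtract from each $s_i$ the sum of the measurements along its tree path, and then reduce the remaining measurements modulo 1. This only translates the set of unwrappings by a known integer vector. We may thus assume that $D=0$ on $F$ and $|D|\le\frac12$ elsewhere.

Let $Q$ be the smallest odd integer with $Q\ge4/\gamma$. Give each edge the weight $|D_{i,j}|+M$. The weight of $\Gamma_e$ is at most $(2d+1)M+\frac12<2$. Place *marks* $(e,0),\dots,(e,2Q)$ along $\Gamma_e$, equally spaced by weight, with the first and last at $o$. Marks with different indices are treated as distinct even if they occupy the same point. In every solution, the increment between consecutive marks is less than $1/Q$ in absolute value.

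The *label* of a mark $u$ is $a_u:=\lfloor Qs(u)\rfloor\in\mathbb Z_Q$. For a walk $P$ from $v$ to $u$, the *rounded increment* is

$$\delta_P:=\lfloor Q(\sigma+\Delta_P)\rfloor-\lfloor Q\sigma\rfloor,$$

where $\sigma$ is any real representative of $s(v)$. Rounded increments add under concatenation and change sign under reversal. They satisfy $\delta_P\equiv a_u-a_v \pmod Q$ and $|\delta_P-Q\Delta_P|<1$. For closed walks, $\delta_P=Q\Delta_P$. Between consecutive marks, $\delta_P\in\{-1,0,1\}$.

For $c,a\in\mathbb Z_Q$, let $\lambda_c(a)\in\{0,\dots,Q-1\}$ be the residue of $a-c$. This is the position of $a$ when the circle is cut just before $c$.

**Lemma 2.** *For any marks $v,u$, one can compute an integer $n_{vu}$ such that every solution has $n_{vu}+2\le\delta_{P_{vu}}\le n_{vu}+Q-1$. Consequently, every solution with $a_v=b$ satisfies*

$$\delta_{P_{vu}}=n_{vu}+h+\lambda_{b+n_{vu}+h}(a_u)\qquad\text{for }h=0,1,2.\tag{4}$$

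The margin $\gamma$ is what provides three adjacent cuts in (4). The proof of Lemma 3 depends on this freedom.

### C. Stage 2 - from labels to linear equations

Consider the solutions for which $k\bmod2$ lies in a given affine space $K\subseteq GF(2)^{E'}$ of dimension $w\ge1$. Choose a set $J\subseteq E'$ of $w$ coordinates that parametrize $K$. From now on, we use only the marks $(e,t)$ with $e\in J$.

Each mark $u$ has a *list* $A_u\subseteq\mathbb Z_Q$ of permitted labels. Initially, the marks $(e,0)$ and $(e,2Q)$ have the list $\{0\}$. Any other mark $u=(e,t)$ has the list $\mathbb Z_Q\setminus\{n_{vu},n_{vu}+1\}$ with $v=(e,0)$, which is valid by Lemma 2. The lists are *consistent* if, for any two consecutive marks, every label in either list is within cyclic distance 1 of a label in the other.

**Definition 1** (Gaps)**.** *Let $A\subseteq\mathbb Z_Q$ be nonempty. If $a'$ is the next element of $A$ after $a\in A$ in cyclic order, the set $\{a+1,\dots,a'\}$ is a gap of $A$. A singleton has the single gap $\mathbb Z_Q$. We write $g(A)$ for the largest size of a gap.*

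All initial lists have $g(A_u)\ge3$, and deleting labels preserves this while the list is nonempty.

For $e\in J$, $0\le t<2Q$, $a\in\mathbb Z_Q$ and $\epsilon\in\{-1,0,1\}$, introduce a variable $y_{e,t}(a,\epsilon)\in GF(2)$. A solution sets it to 1 exactly when the mark $(e,t)$ has label $a$ and the rounded increment to the next mark is $\epsilon$. There are $6Q^2w$ variables. For $u=(e,t)$, write

$$y_u(a):=\sum_\epsilon y_{e,t}(a,\epsilon)=\sum_\epsilon y_{e,t-1}(a-\epsilon,\epsilon),\tag{5}$$

using only the defined sum when $t=0$ or $t=2Q$. The *basic equations* require that:

- the two sums in (5) agree for $0<t<2Q$;
- $\sum_a y_u(a)=1$ for every mark $u$;
- every variable in (5) is zero when $a\notin A_u$.

Define a linear map $\kappa$ into $GF(2)^J$ by

$$\kappa_e(y):=\sum_{t,a,\epsilon}\epsilon\,y_{e,t}(a,\epsilon).$$

On a solution, $\kappa_e(y)\equiv Qk_e\equiv k_e \pmod 2$, because $Q$ is odd.

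Next, take marks $v,u$. Form a closed walk by going from $o$ to $v$ along the cycle of $v$, following $P_{vu}$, and returning to $o$ along the cycle of $u$. By Lemma 1(b), its rounded increment is an integer combination of the $k_e$. Modulo 2 and on $K$, this is an affine function of $\kappa(y)$. The rounded increments of the first and last parts are linear in $y$. Hence we can compute an affine function $H_{vu}(y)$ that equals $\delta_{P_{vu}}\bmod2$ on all solutions under consideration.

By (4), the guess $a_v=b$ implies the following linear equations over $GF(2)$:

$$H_{vu}(y)=n_{vu}+h+\sum_a\lambda_{b+n_{vu}+h}(a)\,y_u(a)\qquad\text{for all marks }u\text{ and }h=0,1,2.\tag{6}$$

For an affine space $Y$, let $Y_{v,b}$ be the set of its elements that satisfy (6).

**Lemma 3.** *Suppose that the lists are nonempty, consistent, and contained in the initial lists. Let $Y$ be a nonempty affine space whose elements satisfy the basic equations. Let $v$ be a mark that minimizes $g(A_v)$. Then either $Y_{v,b}$ is empty for some $b\in A_v$, or*

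$$\sum_{b\in A_v}\left(\dim Y-\dim Y_{v,b}\right)\ \ge\ \dim\kappa(Y).\tag{7}$$

This is the central lemma. Its proof is in Appendix B.

### D. Stage 3 - using the equations to branch

The algorithm starts with $\mathrm{List}(GF(2)^{E'})$.

**List**$(K)$. If $K$ is a single vector, recover the candidate $k$ by Lemma 1(c), test it by Bellman–Ford, and output it if it is feasible. Otherwise, set $w=\dim K$, choose $J$, and call Search with the initial lists and the space $Y$ defined by the basic equations.

**Search**$(A,Y)$.

1. Repeatedly delete any label that has no label within distance 1 in the list of some consecutive mark. Intersect $Y$ with the basic equations of the current lists. Return if $Y$ or a list is empty.
2. If $\dim\kappa(Y)\le w/2$, call $\mathrm{List}(\{k\in K:k_J\in\kappa(Y)\})$ and return.
3. Otherwise, Lemma 3 gives a mark $v$ and a label $b\in A_v$ such that $Y_{v,b}$ is empty or $\dim Y_{v,b}<\dim Y-\frac{w}{2Q}$. Make two calls to Search. The *accepting* call replaces $Y$ by $Y_{v,b}$. The *rejecting* call deletes $b$ from $A_v$.

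Acceptance makes so much progress that it can occur only $O(Q^3)$ times before the next call to List. Unbalanced branching of this kind is familiar from Yannakakis [9] and from Feder and Hell [10], and indicator equations are a standard relaxation of constraint problems. The new ingredient is the rank bound (7). Appendix C completes the proof of Theorem 1.

## IV. Limits of Unwrapping

### A. The doubled bound is exact

Theorem 1 covers every $M<C/(2d+2)$, with a suitable $\gamma$. For even $d$, the list bound fails at equality, and the search problem becomes hard immediately above it.

**Theorem 2.** *Let $d\ge2$ be even.*

*(a) If $M\ge\frac{C}{2d+2}$, then for every $L\ge2$ there is an instance with $m=Ld+1$ days, diameter $d$, and at least $2^L$ unwrappings.*

*(b) Fix a rational ratio $M/C$ with $\frac{C}{2d+2}<M\le\frac{C}{2d+1}$. On graphs of diameter at most $d$, it is NP-hard to decide whether an unwrapping exists. Under the Exponential Time Hypothesis (ETH), this cannot be decided in time $2^{o(m)}$. Both statements also hold for finding an unwrapping when one is promised to exist.*

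The proof is in Appendix D. For odd $d\ge3$, the theorem can be applied with $d-1$.

### B. When two candidates suffice

**Theorem 3.** *(a) If $d<\frac{C}{3M}-1$, there are at most two unwrappings.*

*(b) If $d\ge2$ is even and $d=\frac{C}{3M}$, then for every $L\ge3$ there is an instance with at most $dL^2/2$ days, diameter at most $d$, and at least $L$ unwrappings.*

The proof is in Appendix E. For $d\ge4$, the instances in (b) satisfy (2) with $\gamma=1/6$. The bound in Theorem 1 must therefore grow at least polynomially with $m$.

### C. Random graphs

In [1], the available measurements are modeled by an Erdős–Rényi graph $G(m,p)$. If $p=m^{\alpha-1}$ with $\frac1d<\alpha<\frac1{d-1}$, its diameter is $d$ with probability tending to 1 [11].

**Theorem 4.** *Fix an even $d\ge2$ and $\frac1d<\alpha<\frac1{d-1}$. With probability tending to 1, the graph $G(m,m^{\alpha-1})$ has both of the following properties.*

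*(a) For every $M<\frac{C}{2d+2}$ and all measurements, there is at most one unwrapping. For rational inputs it can be computed in polynomial time.*

*(b) For every $M\ge\frac{C}{2d+2}$, some measurements admit two unwrappings.*

On these graphs, the worst-case error tolerance $\frac{C}{4d+2}$ of [1] thus improves to exactly $\frac{C}{2d+2}$, with no need for a list. Part (a) is a short consequence of a theorem of Baron and Kahn [12]. The proof is in Appendix F.

## V. Conclusions

The diameter bound for unwrapping day shift differences can be doubled, up to any fixed relative margin, at the price of a quasi-polynomial list. For even diameters the limit is exact, both for the size of the list and, under ETH, for quasi-polynomial computation.

We have not determined the true list size below the limit. For small fixed $\gamma$, the worst case lies between order $\sqrt m$ and $m^{O(\log m)}$. We also do not know whether polynomial running time is possible. The constants in our exponent are large, and we make no claim that the algorithm is practical.

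## References

[1] O. Rottenstreich, T. Kalvari, N. Tur, E. Buchnik, S. Ferster, D. Karliner, O. Litov, D. Veikherman, A. Zagoury, J. Haddad, D. Emanuel, and A. Hassidim, "Estimating daily start times of periodic traffic light plans from traffic trajectories," in *European Control Conference (ECC)*, 2024.

[2] A. Singer, "Angular synchronization by eigenvectors and semidefinite programming," *Applied and Computational Harmonic Analysis*, vol. 30, 2011.

[3] P. Serafini and W. Ukovich, "A mathematical model for periodic scheduling problems," *SIAM Journal on Discrete Mathematics*, vol. 2, 1989.

[4] M. A. Odijk, "A constraint generation algorithm for the construction of periodic railway timetables," *Transportation Research Part B*, vol. 30, 1996.

[5] L. Carlone and A. Censi, "From angular manifolds to the integer lattice: Guaranteed orientation estimation with application to pose graph optimization," *IEEE Transactions on Robotics*, vol. 30, 2014.

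[6] N. Lindner and J. Reisch, "An analysis of the parameterized complexity of periodic timetabling," *Journal of Scheduling*, vol. 25, 2022.

[7] M. Piecyk, "$C_{2k+1}$-coloring of bounded-diameter graphs," in *Mathematical Foundations of Computer Science (MFCS)*, 2024.

[8] S. Chaplick, "A polynomial-time algorithm for 3-Colouring on graphs of diameter 2," arXiv:2612.40639.

[9] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences*, vol. 43, 1991.

[10] T. Feder and P. Hell, "Full constraint satisfaction problems," *SIAM Journal on Computing*, vol. 36, 2006.

[11] V. Klee and D. Larman, "Diameters of random graphs," *Canadian Journal of Mathematics*, vol. 33, 1981.

[12] J. D. Baron and J. Kahn, "On the cycle space of a random graph," *Random Structures & Algorithms*, vol. 54, 2019.

[13] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, 2001.

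[14] S. Janson, T. Łuczak, and A. Ruciński, *Random Graphs*. Wiley, 2000.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* (a) Each point is within half an edge of a vertex, so $v$ and $u$ are joined by a walk of length at most $d+1$. By (1), its increment differs by at most $M(d+1)$ from the sum of the measurements along it, with partial edges counted proportionally.

(b) Removing backtracks does not change the increment, so we may assume that the walk consists of whole edges. The shifts then cancel, leaving a signed sum of the $k_{i,j}$.

(c) The walk $\Gamma_e$ has at most $2d+1$ edges. Thus $k_e$ lies in a known interval of length at most $2M(2d+1)<2\theta<2$. ∎

*Proof of Lemma 2:* By Lemma 1(a) and $|\delta_P-Q\Delta_P|<1$, the integer $\delta_{P_{vu}}$ lies in a known open interval of length $Q\theta+2\le Q-2$. Such an interval contains at most $Q-2$ integers, which gives $n_{vu}$. For $h\in\{0,1,2\}$, the number $\delta_{P_{vu}}-n_{vu}-h$ belongs to $\{0,\dots,Q-1\}$ and is congruent to $a_u-b-n_{vu}-h$ modulo $Q$. This is (4). ∎

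### B. Proof of Lemma 3

*Proof:* Suppose that $Y_{v,b}$ is nonempty for every $b\in A_v$. Let $Z$ be the intersection of their direction spaces. Its codimension in the direction space of $Y$ is at most the left side of (7). It therefore suffices to show that $\kappa(z)=0$ for every $z\in Z$.

Fix $z\in Z$. It satisfies the homogeneous forms of the basic equations, and of (6) for all $b\in A_v$ simultaneously. For each mark $u$, let $\mu_u$ be the value at $z$ of the linear part of $H_{vu}$. Note that $\mu_u$ does not depend on $b$. Define, in $GF(2)$,

$$\varphi_u(c):=\sum_a\lambda_c(a)\,z_u(a).$$

The homogeneous form of (6) says that

$$\varphi_u(c)=\mu_u\qquad\text{for all }c\in S_u:=A_v+n_{vu}+\{0,1,2\}.\tag{8}$$

We first extend (8) to all large gaps. If $c,c'$ lie in the same gap of $A_u$, then $\lambda_c-\lambda_{c'}$ is constant on $A_u$. Since $z_u$ is supported on $A_u$ and sums to zero, $\varphi_u$ is constant on each gap of $A_u$.

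Put $g:=g(A_v)\ge3$. Any $g$ consecutive residues contain an element of $A_v+n_{vu}$. Hence any $g-2$ consecutive residues contain an element of $S_u$. It follows that

$$\varphi_u(c)=\mu_u\quad\text{whenever }c\text{ lies in a gap of }A_u\text{ of size at least }g-2.\tag{9}$$

Now take consecutive marks $u=(e,t)$ and $u'=(e,t+1)$. By the choice of $v$, the list $A_u$ has a gap $\{a_0+1,\dots,a_0+g'\}$ with $g'\ge g$. Let $c:=a_0+2$, which lies in this gap. Then

$$1\le g'-2\le\lambda_c(a)\le Q-2\qquad\text{for all }a\in A_u.\tag{10}$$

In particular, $\lambda_c(a+\epsilon)=\lambda_c(a)+\epsilon$ for all $a\in A_u$ and $\epsilon\in\{-1,0,1\}$. Using (5), we get

$$\sum_{a,\epsilon}\epsilon\,z_{e,t}(a,\epsilon)=\sum_{a,\epsilon}\big(\lambda_c(a+\epsilon)-\lambda_c(a)\big)z_{e,t}(a,\epsilon)=\varphi_{u'}(c)-\varphi_u(c).\tag{11}$$

By consistency and (10), every $a'\in A_{u'}$ has $\lambda_c(a')\ge g'-3$. The $g'-2$ residues $c,\dots,c+g'-3$ therefore lie in a single gap of $A_{u'}$. So (9) applies to $c$ at both $u$ and $u'$, and the right side of (11) equals $\mu_{u'}-\mu_u$.

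Summing over $t$ gives

$$\kappa_e(z)=\mu_{(e,2Q)}-\mu_{(e,0)}.$$

At each of these two marks the list is $\{0\}$. There $z_u$ is supported on one label and sums to zero, so $z_u=0$, and (8) gives $\mu_u=0$. Thus $\kappa_e(z)=0$ for every $e\in J$. ∎

### C. Proof of Theorem 1

*Proof:* Every output passes a feasibility test, so it is an unwrapping.

Conversely, take a solution with $k\bmod2\in K$. At the first call to Search, its labels belong to the lists and its indicator vector belongs to $Y$. Item 1 preserves this, because its labels at consecutive marks differ by at most 1. In item 3, the accepting call preserves it if $a_v=b$, by (6), and the rejecting call preserves it otherwise. In item 2, the new space contains $k\bmod2$. The search terminates by the count below, so induction on $\dim K$ shows that $k$ is output.

Consider a chain of Search calls within one call to List. Initially $\dim Y\le6Q^2w$. An acceptance either ends the chain or lowers $\dim Y$ by more than $w/(2Q)$. There are thus at most $12Q^3$ acceptances. Every rejection deletes a label, so there are at most $(2Q+1)Qw\le3Q^2w$ rejections.

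A Search call is identified by its sequence of acceptances and rejections. Recording the length of each run of rejections shows that the number of calls is at most

$$(3Q^2w+2)^{12Q^3+1}.$$

Each one makes at most one direct call to List, with dimension at most $w/2$. Since $w\le m^2$, calls to List are nested to depth $O(\log m)$. The total number of calls, and hence of outputs, is $(Qm)^{O(Q^3\log m)}$. As $Q=O(1/\gamma)$, this is (3).

The count is valid for arbitrary real measurements. For rational inputs, the work in each call consists of shortest paths, rounding, and Gaussian elimination over $GF(2)$. It is polynomial in $Q$ and the input length. ∎

### D. Proof of Theorem 2

*Proof of (a):* Take $L$ cycles of length $d+1$ that share only the root. Since $d$ is even, the diameter is $d$. Orient each cycle and give its edges the measurement $\frac1{2d+2}$. On each cycle independently, the edge increments may all be $0$ or may all be $\frac1{d+1}$. The increment around the cycle is then 0 or 1. By Lemma 1(b), these choices give $2^L$ different unwrappings. ∎

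*Proof of (b):* Put

$$R:=dM,\qquad\eta:=(d+1)M-\tfrac12.$$

The assumptions give $0<\eta\le M/2\le\frac1{10}$, $R\ge4\eta$, and $R-\eta=\frac12-M$.

We build a graph from a root $o$ and *main vertices*. Each main vertex is reached from $o$ by a private path of $d/2$ edges, all with measurement $M$. The increment along this path is the *position* of the vertex, and it can be any number in $[0,R]$. We use the same letter for a main vertex and its position. Every vertex is within distance $d/2$ of $o$, so the diameter is at most $d$. We use two gadgets.

A *switch* is an edge between main vertices $x,y$ with measurement $\frac12$. Since $|x-y|\le R<\frac12$, it is satisfied exactly when

$$|x-y|\ge R-\eta.$$

A *link* is a path of $d$ edges from $x$ to $y$, each with measurement $-2\eta/d$. Its inner vertices are new main vertices. On each edge, the increment and the difference of positions differ by an integer of absolute value at most

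$$R+M+\eta=\tfrac12+2\eta<1.$$

They are therefore equal. Summing along the path, the link enforces

$$y-x\le R-2\eta.$$

Conversely, any $x,y\in[0,R]$ that satisfy this inequality extend to the link, by spacing the inner positions equally.

Take a 3-CNF formula, and repeat literals if needed so that every clause has three occurrences. For each occurrence $p$, create main vertices $x_p,y_p$ joined by a switch. Call $p$ *on* if $y_p-x_p\ge R-\eta$, and *off* if $x_p-y_p\ge R-\eta$. Add the following links.

- For every two occurrences $p,q$ of complementary literals, enforce $y_p-x_q\le R-2\eta$ and $y_q-x_p\le R-2\eta$.
- For every clause $(p_1,p_2,p_3)$, enforce $x_{p_{i+1}}-y_{p_i}\le R-2\eta$ for each $i$ modulo 3.

Suppose that a solution exists. Adding the first two inequalities shows that complementary occurrences cannot both be on. Adding the three inequalities of a clause shows that its occurrences cannot all be off. Making the literals of all on occurrences true therefore satisfies the formula.

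Conversely, take a satisfying assignment. Give each true occurrence the positions $(x,y)=(0,R)$. If a clause has exactly one false occurrence, give it $(R,\eta)$. If it has two, write them as $p_i,p_{i+1}$ and give them $(R,\eta)$ and $(R-\eta,0)$, respectively. All switches are satisfied. A clause link involving a true occurrence has left side at most 0. The link between two false occurrences of a clause has left side exactly $R-2\eta$. Of two complementary occurrences exactly one is true, so both of their links have left side at most $\eta\le R-2\eta$. Hence a solution exists.

This proves NP-hardness. Under ETH, 3-SAT with $n$ variables and a bounded number of occurrences per variable has no $2^{o(n)}$ algorithm. This follows from the sparsification lemma [13] and the usual replacement of a variable by a cycle of equivalent copies. For such formulas our graph has $O(d^2n)$ vertices, which gives the ETH bound.

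Finally, an algorithm for the promise version would decide existence: run it for its allotted time and test its output by Bellman–Ford. ∎

### E. Proof of Theorem 3

*Proof of (a):* The assumption is $\theta<\frac23$. Suppose that solutions $s^0,s^1,s^2$ have distinct unwrappings $k^0,k^1,k^2$. By Lemma 1(c), these are three vertices of a cube, so they are not collinear. There are thus edges $e,e'\in E'$ with

$$\det\begin{pmatrix}k^1_e-k^0_e&k^1_{e'}-k^0_{e'}\\ k^2_e-k^0_e&k^2_{e'}-k^0_{e'}\end{pmatrix}\ne0.$$

The map $f:=(s^1-s^0,\,s^2-s^0)$ takes the points of $G$ continuously to $(\mathbb R/\mathbb Z)^2$. Let $v$ run along $\Gamma_e$ and $u$ along $\Gamma_{e'}$, each walk parametrized by a circle. Then $(v,u)\mapsto f(u)-f(v)$ is a continuous map between two-dimensional tori. Up to sign, its degree is the determinant above. A map of nonzero degree is onto, so some $v,u$ satisfy $f(u)-f(v)=(\frac13,\frac23)$.

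The increments of the three solutions along $P_{vu}$ are then congruent to $x$, $x+\frac13$ and $x+\frac23$ modulo 1, for some $x$. Any two of them are at least $\frac13$ apart. They cannot all lie in an interval of length $\theta<\frac23$, which contradicts Lemma 1(a). ∎

*Proof of (b):* Take vertices $p_1,\dots,p_L$ and $q_1,\dots,q_L$. Join each $q_j$ to each $p_i$ by a private path of $d/2$ edges. There are $2L+(d/2-1)L^2\le dL^2/2$ vertices. Any two lie on a common cycle of length $2d$, so the diameter is at most $d$.

Give the edges from $q_j$ toward $p_i$ the measurement $M$ if $i\ne j$, and $-M$ if $i=j$. Since $dM=\frac13$, the path may have any increment in $[0,\frac13]$ in the first case, and in $[-\frac13,0]$ in the second.

For $a\in\{1,\dots,L\}$, define solution $a$ by the shifts $\frac13$ at $p_a$, $-\frac13$ at $q_a$, and 0 at all other $p_i,q_j$. Paths with $i\ne j$ get increment 0 or $\frac13$. The path from $q_a$ to $p_a$ gets $-\frac13\equiv\frac23 \pmod 1$. The remaining paths get 0.

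Given $a\ne a'$, choose a third index $c$. The closed walk through $q_a,p_a,q_c,p_c,q_a$ has increment $-1$ in solution $a$ and 0 in solution $a'$. By Lemma 1(b), the $L$ unwrappings are distinct. ∎

### F. Proof of Theorem 4

*Proof:* Let $p=m^{\alpha-1}$. The expected number of paths with exactly $d$ edges between two given vertices is $\nu=\Theta(m^{d\alpha-1})$. Two distinct such paths that share $j\ge1$ edges share at least $j$ inner vertices. The expected number of pairs of paths that share an edge is therefore $O(\nu^2/(mp))$. By Janson's inequality [14], the probability that no such path exists is

$$\exp\big(-\Omega(\min(\nu,mp))\big)=o(m^{-2}).$$

So, with probability tending to 1, every edge lies in a cycle of length $d+1$.

(a) Baron and Kahn [12] prove the following for every fixed odd $\ell\ge3$, uniformly in $p$. The probability that every edge of $G(m,p)$ lies in an $\ell$-cycle, while the $\ell$-cycles fail to span the cycle space over $GF(2)$, tends to 0.

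Apply this with $\ell=d+1$, and choose a basis consisting of such cycles. Their increments are integer linear forms in $(k_e)_{e\in E'}$, and the matrix of these forms has odd determinant. Each increment is an integer in a known interval of length $2M(d+1)<1$, so it has at most one possible value. Hence $k$ is determined. For fixed $d$, enumerating the cycles, solving the linear system and testing the result take polynomial time.

(b) With probability tending to 1, the graph has $\Theta(m^{1+\alpha})$ edges. The expected number of cycles of length at most $d$ is $O(m^{d\alpha})=o(m^{1+\alpha})$. So, with probability tending to 1, some edge $e=\{i,j\}$ lies in no such cycle. Define

$$f(u):=\frac{\min(\mathrm{dist}_{G-e}(i,u),\,d)}{d+1},$$

so that $f(i)=0$ and $f(j)=\frac d{d+1}$. On every edge other than $e$, take the difference of $f$ as the increment. On $e$, take the increment $\frac1{d+1}$ from $j$ to $i$, which equals $f(i)-f(j)$ modulo 1. All increments have absolute value at most $\frac1{d+1}$.

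Let each measurement be half of the corresponding increment. Then $f$ and the all-zero shifts both give solutions with errors at most $\frac1{2d+2}$. Around a cycle through $e$, their increments are $\pm1$ and 0, so their unwrappings differ. ∎
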